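# Gaussian Process Planning over Long Horizons: Spectral Dimension Decides When Correlation Pays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot walks for $H$ steps on $\mathbb Z^d$, takes noisy measurements of a stationary Gaussian field of unit variance, and is paid what it measures. Write its Bayes-optimal total reward as $H\sqrt{2\theta\log H}$. As $H\to\infty$, independent sites give $\theta=1$, and a robot that is shown the whole field gets $\theta=d$. We determine when correlation closes this gap. Among all kernels that vanish at infinity, $\theta=1$ if and only if the spectral measure has full dimension. If it has dimension $\alpha\geq1$, then $d/\alpha\le\theta\le d+1-\alpha$, and both bounds are attained. If $\alpha\le1$, as for the planar random wave, the robot does as well as if it knew the field. For a wave superposed on an ordinary field, we find $\theta$ exactly. In three or more dimensions it has two phase transitions, which come from the competition between travel and information. The results extend to nondecreasing Lipschitz rewards.

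## 1 Introduction

An agent that plans with a *Gaussian process* (GP) can judge locations that it has never visited. How much reward is this ability worth when the environment is too large to cover? Three lines of work bear on this question.

**Nonmyopic planning.** Ling, Low, and Jaillet (2016) formulated *Gaussian process planning* (GPP), in which a mobile robot maximizes the expected total reward of its measurements. They approximate the optimal policy by a search tree whose size is exponential in the horizon. Their guarantees are relative to the optimal value, whose size they do not study. Ma and Karaman (2017) analyze the long-run reward of a vehicle with a given sensing range, but their rewards are independent.

**Bayesian optimization (BO) in large domains.** The regret bounds of Srinivas et al. (2010) and Grünewälder et al. (2010) are informative when the budget suffices to learn the domain. The closest result to ours is due to Wüthrich, Schölkopf, and Krause (2021). For any centered Gaussian prior on $N$ points, $T$ exact and unconstrained queries secure a fraction $(1-o(1))\sqrt{\log T/\log N}$ of the expected maximum. They show that this is tight for independent points and note that other covariances might allow more. Addario-Berry and Maillard (2020) find an exact search threshold for a class of Gaussian fields indexed by trees.

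**Field reconstruction.** Sampling along paths has been studied for bandlimited fields (Unnikrishnan and Vetterli 2012; Rastogi and Kumar 2017). Without travel constraints, Avron et al. (2019) relate the number of samples needed to the spectrum, and Chardon, Cohen, and Daudet (2013) reconstruct waves from few samples. These results concern the reconstruction of a prescribed region. They do not limit an adaptive agent that seeks one high value.

We study how the optimal GPP value grows with the horizon on an unbounded grid. Section 2 bounds every adaptive policy by counting the sites that its measurements can predict. Section 3 constructs policies that adapt only twice, and gives the three main results:

- sharp bounds in terms of the dimension of the spectral measure (Theorem 1);
- a characterization of the kernels whose correlation is worthless to leading order (Theorem 2);
- an exact formula for superposed fields (Theorem 3).

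The first two also hold for unconstrained BO, where they identify the stationary priors for which the bound of Wüthrich et al. is tight. Section 4 treats isotropic kernels and Lipschitz rewards.

## 2 Long-Horizon Gaussian Process Planning

**Notations and Preliminaries.** Fix $d\ge2$. Let $|x|$ be the maximum norm and $B_r=\{x\in\mathbb Z^d:|x|\le r\}$. On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, let $\|\xi\|$ be the maximum-norm distance to $0$. Put $\mathrm e(t)=e^{2\pi it}$, $u_T=\sqrt{2\log T}$, and $u=u_H$. A standard normal variable exceeds $au_T$, for $a\geq0$, with probability at most $T^{-a^2}$.

Constants $C,c>0$ may depend on the model and on other fixed parameters. An event holds *with high probability* (w.h.p.) if it fails with probability $O(H^{-c})$, uniformly over policies.

**Modeling the Environment.** A *field* is a centered stationary GP $(Y_x)_{x\in\mathbb Z^d}$ whose kernel satisfies $k(0)=1$ and $k(x)\to0$ as $|x|\to\infty$. Its *spectral measure* is the symmetric probability measure $\rho$ on $\mathbb T^d$ with
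$$k(x)=\int\mathrm e(\xi\cdot x)\,d\rho(\xi).$$

**Problem Formulation.** The robot knows $k$ and starts at $s_0=0$ without data. At step $t$ it stays put or moves to a neighboring site. At its new location $s_t$ it measures $Z_t=Y_{s_t}+\varepsilon_t$, where the $\varepsilon_t$ are independent $\mathcal N(0,\sigma_n^2)$ and $\sigma_n>0$ is fixed. The optimal GPP value for the BO reward $R(z)=z$ is
$$V(H)=\sup_\pi\ \mathbb E\sum_{t=1}^HZ_t,$$
where $\pi$ ranges over all adaptive policies. Let $\theta^-$ and $\theta^+$ be the lower and upper limits of $(V(H)/Hu)^2$. When they agree, we call their value $\theta$ the *search exponent*. The robot then earns, per step, about the maximum of $H^\theta$ independent standard normals.

**Spectral Dimension.** Partition $\mathbb T^d$ into $r^d$ half-open cubes of side $1/r$, called *cells of order $r$*. Let $Q_r(\xi)$ be the cell containing $\xi$. We use a version of the information dimension of Rényi (1959).

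**Definition 1.** The measure $\rho$ has *dimension* $\alpha$ if $-\log\rho(Q_r(\xi))/\log r\to\alpha$ in $\rho$-probability as $r\to\infty$. We write $\bar\alpha=\max(\alpha,1)$.

At most $r^\beta$ cells have mass above $r^{-\beta}$, and any $r^{\beta-\epsilon}$ of the other cells have total mass at most $r^{-\epsilon}$. Hence $\rho$ has dimension $\alpha$ exactly when, for every $\epsilon>0$:

- **(D1)** some union of at most $r^{\alpha+\epsilon}$ cells of order $r$ has mass $1-o(1)$;
- **(D2)** every union of at most $r^{\alpha-\epsilon}$ cells of order $r$ has mass $o(1)$.

In particular, absolutely continuous measures have dimension $d$, and countable mixtures of measures of dimension $\alpha$ have dimension $\alpha$.

Call $\rho$ a *Salem measure of dimension* $\alpha\in(0,d)$ if (D1) holds and $k(x)=O(|x|^{-\beta/2})$ for every $\beta<\alpha$. Such measures satisfy (D2), and they exist for every $\alpha\in(0,d)$ (Appendix A).

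**What Measurements Can Reveal.** For a finite set $P$ of sites, let $v_P(x)$ be the variance of $\mathbb E[Y_x\mid Y_y,\ y\in P]$. Call $x$ *$\delta$-visible from $P$* if $v_P(x)>\delta$.

**Definition 2.** A field has *reach at most* $\gamma$ if, for all $\delta,\epsilon>0$ and all large $T$, at most $T^{\gamma+\epsilon}$ sites of $B_T$ are $\delta$-visible from any set of at most $T$ sites.

Every field has reach at most $d$.

**Lemma 1.** *(a) If $\rho$ has dimension $\alpha$, the reach is at most $d+1-\bar\alpha$. (b) If $\rho$ is a countable mixture of Salem measures of dimension $\alpha$, the reach is at most $d/\bar\alpha$.*

The proof is in Appendix B. Part (a) rests on a large sieve inequality. Part (b) is an elementary relative of the restriction estimates for orthonormal systems of Frank and Sabin (2017).

Reach concerns fixed sets of sites, but it also controls adaptive ones. A *sampler* chooses $x_1,\dots,x_T\in B_T$, where $x_t$ is a function of $Y_{x_1},\dots,Y_{x_{t-1}}$ and of a random element $\omega$ independent of $Y$. Thus it may jump, and it sees no noise.

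**Lemma 2.** *Suppose the reach is at most $\gamma$, and fix $a>0$. Uniformly over samplers, the expected number of distinct sampled sites with $Y_x\ge au_T$ is at most $T^{\gamma-a^2+o(1)}$.*

The proof, in Appendix C, stops the posterior mean of each site just before that site becomes visible. Every robot is a sampler, so we obtain $\theta^+\le\gamma$.

## 3 Survey-and-Tour Policies

Our policies have three phases. The first two take at most $H^{1-c}$ steps.

**Survey.** Follow a path fixed in advance, and use it to estimate the predictable part of the field in a large region.

**Tour.** Visit the sites with high estimates and measure each of them $\lceil\log H\rceil$ times.

**Settle.** Return to the site with the best average and stay there.

The difficulty is to make the survey short, since scattered sample sites are expensive to connect. We sample along nearly straight random paths. The number of paths needed to learn the frequencies in a union $G$ of cells of order $r$ is governed by
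$$\Lambda(G)=\sup_{\xi\in\mathbb T^d}\ \sum_{Q\subset G}\frac1{1+r\operatorname{dist}(\xi,Q)},$$
where the sum is over the cells of $G$. The next two lemmas hold for $d=1$ as well.

**Lemma 3.** *Let $G$ be a union of $N\ge1$ cells of order $r$. There is an even trigonometric polynomial $g(\xi)=\sum_y\psi_y\mathrm e(\xi\cdot y)$ with*
$$0\le g\le1,\qquad \inf_Gg\ge1-o(1),\qquad\int g\,d\xi\le CNr^{-d}.$$
*There is also a fixed closed path from the origin, of length at most $\Lambda(G)r^{1+o(1)}$, such that a fixed set of at most $Nr^{o(1)}$ of its measurements gives linear estimates $\hat Y_x$ with*
$$\max_{x\in B_r}\mathbb E\big(\hat Y_x-(\psi*Y)_x\big)^2=o(1).$$
*All error terms are uniform in $G$ as $r\to\infty$.*

**Lemma 4.** *Let $Y=\sqrt w\,W+\sqrt{1-w}\,X$, where $W,X$ are independent fields, $0<w\le1$, and the spectral measure of $W$ has dimension $\alpha$. If $w<1$, assume that $\alpha<d$ and that $X$ has a spectral density. For every $\epsilon>0$ and all large $r$, a fixed set of at most $r^{\alpha+\epsilon}$ measurements, on a fixed closed path from the origin of length at most $r^{\bar\alpha+\epsilon}$, gives linear estimates with $\max_{x\in B_r}\mathbb E(\hat W_x-W_x)^2=o(1)$.*

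Both are proved in Appendix D. The averaging over directions there follows the idea of Kaufman's (1968) proof of the projection theorem.

**Performance Guarantee.** We can now compare these policies with the Bayes-optimal one.

**Theorem 1.** *If $\rho$ has dimension $\alpha$, then*
$$\frac d{\bar\alpha}\ \le\ \theta^-\le\theta^+\ \le\ d+1-\bar\alpha.$$
*In particular, such a field has $\theta=d$ if and only if $\alpha\le1$. For every $\alpha\in(1,d)$, there are fields of spectral dimension $\alpha$ with $\theta=d/\alpha$ and with $\theta=d+1-\alpha$.*

The proof is in Appendix E. The next result does not assume that $\rho$ has a dimension.

**Theorem 2.** *Every field satisfies $1\le\theta^-\le\theta^+\le d$. Moreover,*
$$V(H)=(1+o(1))\,H\sqrt{2\log H}\quad\Longleftrightarrow\quad\rho\text{ has dimension }d.$$

The proof is in Appendix F.

*Remark 1.* The upper bounds in Theorems 1 and 2 are proved for samplers, and a sampler can simulate a robot. Both theorems therefore remain true when $V(H)/H$ is replaced by the optimal expected best value among $H$ exact, unconstrained queries in $B_H$. In that setting the bound of Wüthrich et al. reads $\theta^-\ge1$. Theorem 2 shows that it is asymptotically an equality exactly for spectra of full dimension.

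When only part of the field is predictable, the robot must travel between promising sites to learn the rest. This travel changes the exponent.

**Theorem 3.** *Let $Y=\sqrt w\,W+\sqrt{1-w}\,X$, where $W,X$ are independent fields and $0\le w\le1$. Suppose that the spectral measure of $W$ either has dimension $\alpha\le1$ or is a countable mixture of Salem measures of dimension $\alpha<d$. Suppose that $X$ has a lower semicontinuous spectral density. Put $\gamma=d/\bar\alpha$ and*
$$\mathcal K=\{(a,b)\in[0,\infty)^2:\ a^2+b^2\le\gamma,\ \ a^2/d+b^2\le1\}.$$
*Then $\theta$ exists, and*
$$\sqrt\theta=\max_{(a,b)\in\mathcal K}\big(\sqrt w\,a+\sqrt{1-w}\,b\big).\tag{1}$$
*Explicitly, with $w_1=\frac{\gamma-1}{(d-1)(d+1-\gamma)}$ and $w_2=\frac{d-\bar\alpha}{d-1}$,*
$$\theta=\begin{cases}1+(d-1)w,&w\le w_1,\\[2pt]\dfrac{\big(\sqrt{wd(\gamma-1)}+\sqrt{(1-w)(d-\gamma)}\big)^2}{d-1},&w_1\le w\le w_2,\\[6pt]\gamma,&w\ge w_2.\end{cases}\tag{2}$$

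The proof is in Appendix G.

*Remark 2.* To find a site with $W\approx au$ and $X\approx bu$, the robot must try about $H^{b^2}$ sites with $W\approx au$. Locating them requires predicting $W$ at $H^{a^2+b^2}$ sites, which gives the first constraint. They lie about $H^{a^2/d}$ apart, which gives the second. The form of (1) resembles the two-level random energy model of Derrida (1985). The travel scaling is the one known for greedy lattice animals with independent weights (Martin 2002).

## 4 Examples and Discussion

**Isotropic Kernels.** Let $k_\lambda$ be the Fourier transform of the uniform distribution on the sphere of radius $\lambda>0$. It is the kernel of the random wave (Berry 1977). In terms of Euclidean distance $t$, it equals $J_0(2\pi\lambda t)$ for $d=2$ and $\sin(2\pi\lambda t)/(2\pi\lambda t)$ for $d=3$. Every continuous isotropic kernel on $\mathbb R^d$ of unit variance that vanishes at infinity is a mixture $\int k_\lambda\,d\nu(\lambda)$ over $\lambda>0$.

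**Corollary 1.** *Suppose that $\nu$ consists of atoms of total mass $w$ and a part whose density is continuous almost everywhere. For the restriction of the kernel to $\mathbb Z^d$, $\theta$ is given by (2) with $\alpha=d-1$. For $d=2$ this is $\theta=1+w$. For $d=3$ it is*
$$\theta=\begin{cases}1+2w,&w\le1/10,\\ \tfrac34\big(\sqrt w+\sqrt{1-w}\big)^2,&1/10\le w\le1/2,\\ 3/2,&w\ge1/2.\end{cases}$$

The proof is in Appendix H.

The squared exponential, Matérn, and rational quadratic kernels have spectral densities, so they have $\theta=1$ for all parameter values. Slow decay does not help. In the plane, the kernel $(1+t^2)^{-1/100}$ has $\theta=1$, while $J_0(t)$ decays much faster and has $\theta=2$. Thus a planar robot that visits at most $H$ sites of a wave collects, to leading order, the best value among the roughly $H^2$ sites it could reach. In three dimensions, half the variance of a wave can be replaced by that of independent sites with no loss to leading order.

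**Lipschitz Rewards.** Let $R$ be nondecreasing and Lipschitz, and let $V_R(H)$ be the optimal value of $\mathbb E\sum_tR(Z_t)$. Following Ling et al., put $h_{\sigma_n}=R*\mathcal N(0,\sigma_n^2)$.

**Corollary 2.** *In every case in which Theorems 1–3 determine $\theta$,*
$$V_R(H)/H=h_{\sigma_n}\big((\sqrt\theta+o(1))u\big)+o(1).$$

The proof is also in Appendix H. Their energy harvesting reward, $R(z)=\log\max(z,1)$, gives $V_R(H)/H=\frac12\log(2\theta\log H)+o(1)$.

## 5 Conclusion

Over long horizons, correlation improves the leading term of the GPP value exactly when the spectrum fails to have full dimension. The dimension confines the improvement to a sharp interval. For waves superposed on ordinary fields, a survey followed by one tour is optimal to leading order.

These results are asymptotic for a fixed kernel, and we give no rate of convergence. Two questions remain open here: the exact exponent for isotropic kernels whose measure $\nu$ has a singular continuous part, and whether the semicontinuity assumption in Theorem 3 can be dropped.

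## References

Addario-Berry, L., and Maillard, P. 2020. The algorithmic hardness threshold for continuous random energy models. *Math. Stat. Learn.* 2.

Avron, H.; Kapralov, M.; Musco, C.; Musco, C.; Velingker, A.; and Zandieh, A. 2019. A universal sampling method for reconstructing signals with simple Fourier transforms. In *Proc. STOC*. arXiv:1812.08723.

Berry, M. V. 1977. Regular and irregular semiclassical wavefunctions. *J. Phys. A* 10.

Chardon, G.; Cohen, A.; and Daudet, L. 2013. Sampling and reconstruction of solutions to the Helmholtz equation. arXiv:1301.0237.

Derrida, B. 1985. A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46.

Few, L. 1955. The shortest path and the shortest road through $n$ points. *Mathematika* 2.

Frank, R. L., and Sabin, J. 2017. Restriction theorems for orthonormal functions, Strichartz inequalities, and uniform Sobolev estimates. *Amer. J. Math.* 139.

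Grünewälder, S.; Audibert, J.-Y.; Opper, M.; and Shawe-Taylor, J. 2010. Regret bounds for Gaussian process bandit problems. In *Proc. AISTATS*.

Kahane, J.-P. 1985. *Some Random Series of Functions*, 2nd ed. Cambridge University Press.

Kaufman, R. 1968. On Hausdorff dimension of projections. *Mathematika* 15.

Ling, C. K.; Low, K. H.; and Jaillet, P. 2016. Gaussian process planning with Lipschitz continuous reward functions: Towards unifying Bayesian optimization, active learning, and beyond. In *Proc. AAAI*. arXiv:1511.06890.

Ma, F., and Karaman, S. 2017. On sensing, agility, and computation requirements for a data-gathering agile robotic vehicle. arXiv:1704.02075.

Martin, J. B. 2002. Linear growth for greedy lattice animals. *Stochastic Process. Appl.* 98.

Rastogi, C., and Kumar, A. 2017. Mobile sensing of two-dimensional bandlimited fields on random paths. arXiv:1711.04114.

Rényi, A. 1959. On the dimension and entropy of probability distributions. *Acta Math. Acad. Sci. Hungar.* 10.

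Srinivas, N.; Krause, A.; Kakade, S.; and Seeger, M. 2010. Gaussian process optimization in the bandit setting: No regret and experimental design. In *Proc. ICML*.

Unnikrishnan, J., and Vetterli, M. 2012. Sampling and reconstruction of spatial fields using mobile sensors. arXiv:1211.0135.

Wüthrich, M.; Schölkopf, B.; and Krause, A. 2021. Regret bounds for Gaussian-process optimization in large domains. In *Proc. NeurIPS*. arXiv:2104.14113.

## Appendix A: Standard Facts

**(F1) Union bound.** Any $O(H^d)$ centered Gaussian variables of variance at most $v$ are w.h.p. all at most $\sqrt{(d+1)v}\,u$ in absolute value.

**(F2) Maxima.** For each field and each $\epsilon>0$, there is $c>0$ such that every set $E$ of $N$ sites, with $N$ large, satisfies
$$\mathbb P\big(\max_EY\le(1-\epsilon)u_N\big)\le N^{-c}.$$
To see this, choose $D$ with $|k(x)|\le\eta$ for $|x|>D$. Keep at least $N/(2D+1)^d$ sites of $E$ at mutual distances above $D$. The Sudakov–Fernique inequality, applied against independent $\mathcal N(0,1-\eta)$ variables, gives $\mathbb E\max_EY\ge(\sqrt{1-\eta}-o(1))u_N$. Take $\eta$ small and apply Gaussian concentration.

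**(F3) Tours.** Any $N\geq1$ sites of $B_r$ lie on a path from the origin of length $CrN^{1-1/d}$ (Few 1955). One splits $B_r$ into about $N$ subcubes and visits them in snake order. Also $N\le CrN^{1-1/d}$. So touring these sites and settling takes $O(rN^{1-1/d}\log H)$ steps. For $r\leq H$, (F1) applied to the averaged noise shows that the final site is w.h.p. within $O(1)$ of the best toured value.

**(F4) From levels to values.** Call $\lambda\geq0$ *attainable* if some policy settles within $H^{1-c}$ steps at a site where w.h.p. $Y\ge\lambda u$. A policy that would overrun this time simply stops. Call $\lambda$ a *ceiling* if w.h.p. $\max_tY_{s_t}\le\lambda u$ under every policy. For nondecreasing Lipschitz $R$,
$$\begin{aligned}\lambda\text{ attainable}&\ \Longrightarrow\ V_R(H)/H\ge h_{\sigma_n}(\lambda u)-o(1),\\ \lambda\text{ a ceiling}&\ \Longrightarrow\ V_R(H)/H\le h_{\sigma_n}(\lambda u)+o(1).\end{aligned}\tag{3}$$
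Indeed, $\varepsilon_t$ is independent of $(Y,s_t)$, so $\mathbb ER(Z_t)=\mathbb Eh_{\sigma_n}(Y_{s_t})$. The variable $\max_{x\in B_H}|h_{\sigma_n}(Y_x)|$ has second moment $O(\log H)$. By Cauchy–Schwarz, the exceptional events and the first $H^{1-c}$ steps change the average reward by $o(1)$.

For $R(z)=z$, the two lines of (3) give $\theta^-\ge\lambda^2$ and $\theta^+\le\lambda^2$, respectively.

**(F5) Fejér kernels.** On $\mathbb T$, the Fejér kernel $F_L$ has Fourier coefficients $(1-|x|/L)_+$ and integral $1$. It satisfies
$$0\le F_L(\zeta)\le\min\big(L,\ 1/(4L\|\zeta\|^2)\big),$$
and $F_L(\zeta)\ge cL$ for $\|\zeta\|\le1/(2L)$. Write $\mathbf F_L(\zeta)=\prod_iF_L(\zeta_i)$ on $\mathbb T^d$.

**(F6) Salem measures.** For a Salem measure of dimension $\alpha$ and any $0<\beta<\alpha$, (F5) gives
$$\sum_Q\rho(Q)^2\le Cr^{-d}\iint\mathbf F_{\lfloor r/2\rfloor}(\xi-\xi')\,d\rho(\xi)\,d\rho(\xi')\le Cr^{-d}\sum_{x\in B_r}k(x)^2\le Cr^{-\beta}.$$
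Cauchy–Schwarz then gives (D2).

For existence we use the following result of Kahane (1985, Chapter 18). Let $\mu$ be a probability measure on $[0,1]$ with $\mu(I)\le C|I|^s$ for all intervals $I$. Consider its image under fractional Brownian motion in $\mathbb R^d$ with Hurst index $h$, where $s/h<d$. Almost surely, the Fourier transform of the image is $O(|x|^{-\beta/2})$ for every $\beta<s/h$.

Take $h=1/(2d)$, and let $\mu$ be the natural measure on a self-similar Cantor set of dimension $s=h\alpha$. The paths are Hölder of every order below $h$, so the image of this set meets at most $r^{\alpha+o(1)}$ grid cubes of side $1/r$. Reducing modulo $\mathbb Z^d$ and symmetrizing gives a Salem measure of dimension $\alpha$. This also works for $d=1$.

## Appendix B: Proof of Lemma 1

Both claims are trivial for $\alpha\le1$, so let $\alpha>1$. Let $|P|\le T$, and let $E\subset B_T$ be the set of $\delta$-visible sites. Put $\phi_x(\xi)=\mathrm e(\xi\cdot x)\in L^2(\rho)$. Let $\Pi$ be the orthogonal projection onto the span of $\{\phi_y:y\in P\}$. Then $v_P(x)=\|\Pi\phi_x\|^2$.

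Let $\rho'\le\rho$ be a measure of mass at least $1-\delta/4$, with Fourier coefficients $k'$. Put $\kappa=d\rho'/d\rho$ and $\phi'_x=\sqrt\kappa\,\phi_x$. Then
$$\|\phi_x-\phi_x'\|^2\le\int(1-\kappa)\,d\rho\le\delta/4,$$
so $\|\Pi\phi'_x\|^2\ge\delta/4$ for $x\in E$.

The operator $\sum_{x\in E}\phi'_x(\phi'_x)^*$ has the same nonzero eigenvalues as the Gram matrix $K=(k'(x-y))_{x,y\in E}$. Since $\Pi$ has rank at most $T$,
$$\frac\delta4|E|\le\sum_{x\in E}\|\Pi\phi'_x\|^2\le\min\big(T\|K\|_{\rm op},\ \sqrt T\,\|K\|_{\rm F}\big).\tag{4}$$

**(a)** Let $\rho'$ be the restriction of $\rho$ to the cells of order $T$ whose mass is at most $T^{-\alpha+\epsilon}$. Its mass tends to $1$.

Put $\mathcal V(\zeta)=\prod_i(2F_{2T}-F_T)(\zeta_i)$. Its Fourier coefficients equal $1$ on $B_T$, and
$$|\mathcal V(\zeta)|\le CT^d\prod_i(1+T\|\zeta_i\|)^{-2}.$$
Any polynomial $p=\sum_{x\in E}c_x\phi_x$ satisfies $p=p*\mathcal V$. Hence $|p|^2\le C\,|p|^2*|\mathcal V|$ by Cauchy–Schwarz. Summing over cells gives $\int|\mathcal V(\xi-\xi')|\,d\rho'(\xi)\le CT^{d-\alpha+\epsilon}$ for every $\xi'$. By Parseval's identity,
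$$\int|p|^2d\rho'\le CT^{d-\alpha+\epsilon}\sum_x|c_x|^2.$$
Thus $\|K\|_{\rm op}\le CT^{d-\alpha+\epsilon}$, and (4) gives $|E|\le CT^{d+1-\alpha+\epsilon}$.

**(b)** Let $\rho'$ be a long enough finite partial sum of the mixture. For $0<\beta<\alpha$ we have $|k'(x)|^2\le C(1+|x|)^{-\beta}$. The sum of this bound over $|E|$ distinct sites is largest when they are the sites nearest the origin, where it is at most $C|E|^{1-\beta/d}$. Hence $\|K\|_{\rm F}^2\le C|E|^{2-\beta/d}$, and (4) gives $|E|\le CT^{d/\beta}$. Let $\beta\uparrow\alpha$. $\square$

## Appendix C: Proof of Lemma 2

Fix $\epsilon\in(0,a)$, and choose $\delta\in(0,1)$ with $\epsilon^2/\delta\ge d+a^2$. Let $\mathcal F_t=\sigma(\omega,Y_{x_1},\dots,Y_{x_t})$. For a site $x\in B_T$, put
$$M_t=\mathbb E[Y_x\mid\mathcal F_t],\qquad v_t=v_{\{x_1,\dots,x_t\}}(x),\qquad M_0=v_0=0.$$
Both $x_t$ and $v_t$ are $\mathcal F_{t-1}$-measurable. Successive Gaussian conditioning gives
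$$M_t-M_{t-1}\mid\mathcal F_{t-1}\sim\mathcal N(0,v_t-v_{t-1}),\qquad Y_x-M_t\mid\mathcal F_t\sim\mathcal N(0,1-v_t).$$

Let $\tau$ be the first $t\in\{0,\dots,T-1\}$ with $v_{t+1}>\delta$, and let $\tau=T$ if there is none. This is a stopping time, and $v_\tau\le\delta$. Stopping the martingale $\exp(\lambda M_t-\lambda^2v_t/2)$, with $\lambda=\epsilon u_T/\delta$, gives
$$\mathbb P(M_\tau\ge\epsilon u_T)\le T^{-\epsilon^2/\delta}\le T^{-d-a^2}.$$

If $x$ is sampled, then $v_T=1$ and so $\tau<T$. Conditioning on $\mathcal F_\tau$ gives
$$\mathbb P(x\text{ is sampled},\ Y_x\ge au_T)\le T^{-d-a^2}+\mathbb P(\tau<T)\,T^{-(a-\epsilon)^2}.$$
The event $\tau<T$ says that $x$ is $\delta$-visible from the final sample. Its probabilities therefore sum over $x\in B_T$ to at most $T^{\gamma+\epsilon}$. Sum the last display over $x$ and let $\epsilon\downarrow0$. $\square$

By Markov's inequality, every $\lambda>\sqrt\gamma$ is a ceiling.

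## Appendix D: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Write $\Lambda=\Lambda(G)$ and $L=\lceil r\log r\rceil$.

*The filter.* Let $A$ be the $1/r$-neighborhood of $G\cup(-G)$, and put $g=1_A*\mathbf F_L$. Then $g$ is even, $0\le g\le1$, and $\int g\le CNr^{-d}$. Its coefficients $\psi$ are real and supported in $B_L$. By (F5), the mass of $\mathbf F_L$ outside $\{\|\zeta\|\le1/r\}$ is $O(r/L)$. Hence $g\ge1-o(1)$ on $G$.

Since $g^2\le g$ and $\mathbf F_L$ is a probability density, every $\xi$ satisfies
$$\int\frac{g(\xi')^2\,d\xi'}{1+r\|\xi-\xi'\|}\le\sup_\zeta\int_A\frac{d\xi'}{1+r\|\zeta-\xi'\|}\le C\Lambda r^{-d}.\tag{5}$$

*One random path.* Independently choose $S_0$ uniformly in $B_{3L}$ and a drift $\vartheta$ uniformly in $[0,1]^d$. Given these, let the increments of $S_0,\dots,S_{L-1}$ be independent vectors in $\{0,1\}^d$ with independent Bernoulli$(\vartheta_i)$ coordinates.

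A binomial variable with a uniform success probability is uniform. So $S_{t+j}-S_t$ is uniform on $\{0,\dots,j\}^d$, and
$$\big|\mathbb E\,\mathrm e(\zeta\cdot(S_{t+j}-S_t))\big|\le\frac1{2(j+1)\|\zeta\|}.$$
Summing over pairs of times gives
$$\Phi(\zeta):=\mathbb E\Big|\frac1L\sum_{t<L}\mathrm e(\zeta\cdot S_t)\Big|^2\le\min\Big(1,\frac{1+\log L}{L\|\zeta\|}\Big)\le\frac C{1+r\|\zeta\|}.\tag{6}$$
The robot can follow this path in $O(L)$ steps, taking a separate measurement $Z_t$ at each $S_t$.

*Its estimator.* We have $\Lambda\ge\max(1,N/(1+r/2))$, so $p=N/(\Lambda L)$ is at most $1$. Mark each time independently with probability $p$, and let $I_t$ indicate a mark. For $x\in B_r$, put
$$\tilde Y_x=\frac{|B_{3L}|}{pL}\sum_{t<L}I_t\,\psi_{x-S_t}Z_t.$$
Given the increments, every starting point in $\mathbb Z^d$ for which $\psi_{x-S_t}\ne0$ lies in $B_{3L}$. Averaging over $S_0$ is therefore the same as summing over $\mathbb Z^d$ and dividing by $|B_{3L}|$. This gives $\mathbb E[\tilde Y_x\mid Y]=(\psi*Y)_x$.

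Let $\Psi(z)=\sum_y\psi_y\psi_{y+z}=\int g(\xi')^2\mathrm e(-\xi'\cdot z)\,d\xi'$. The same averaging, with the terms $t=t'$ treated separately, gives
$$\mathbb E\tilde Y_x^2\le\frac{|B_{3L}|}{L^2}\sum_{t,t'}\mathbb E\big[(\Psi k)(S_t-S_{t'})\big]+\frac{|B_{3L}|(1+\sigma_n^2)\Psi(0)}{pL}.$$
The first term equals
$$|B_{3L}|\iint g(\xi')^2\,\Phi(\xi-\xi')\,d\xi'\,d\rho(\xi),$$
which is at most $C\Lambda\log^dr$ by (5) and (6). The second term obeys the same bound, because $\Psi(0)\le CNr^{-d}$.

*Averaging.* A *batch* consists of $\lceil\Lambda\log^{d+1}r\rceil$ independent marked paths. Their estimators are independent and unbiased given $Y$. Their average therefore has mean squared error $O(1/\log r)$. The expected number of marks in a batch is at most $2N\log^{d+1}r$.

Call a batch *good for $x$* if it has at most $8N\log^{d+1}r$ marks and if, given its paths and marks, its mean squared error at $x$ is at most $C/\log r$. For large $C$, Markov's inequality shows that this has probability at least $1/2$.

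Take $\lceil\log_2|B_r|\rceil+1$ independent batches. With positive probability, every $x\in B_r$ has a good batch. Fix such an outcome, define $\hat Y_x$ from a batch that is good for $x$, and discard unused batches. Joining the paths into a closed path costs $O(L)$ steps per path. The total length is at most $\Lambda r^{1+o(1)}$, and at most $Nr^{o(1)}$ measurements are used. $\square$

**Proof of Lemma 4.** Fix a large integer $J$. After increasing $r$ by a factor of at most two, assume that $r=q^J$ for an integer $q$. Let $\rho_W$ be the spectral measure of $W$, and let $G$ be the set of $\xi$ with
$$q^{-j\alpha-1}\le\rho_W(Q_{q^j}(\xi))\le q^{-j\alpha+1}\qquad(0\le j\le J).$$
Then $G$ is a union of cells of order $r$, and $\rho_W(G)\to1$. Comparing masses shows that a cell of order $q^j$ contains at most $q^{2+(J-j)\alpha}$ cells of $G$. In particular, $G$ has $N\le q^2r^\alpha$ cells.

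Fix $\xi$ and $0\le j<J$. The cells of $G$ whose distance from $\xi$ lies in $(q^{-j-1},q^{-j}]$ are contained in $O(1)$ cells of order $q^j$. They contribute at most $Cq^{3+(J-j)(\alpha-1)}$ to the sum defining $\Lambda(G)$. The cells within distance $1/r$ contribute $O(1)$. Thus
$$\Lambda(G)\le Cq^3r^{\bar\alpha-1}.$$
For $J>4/\epsilon$, Lemma 3 gives the stated length and number of measurements.

Finally, if $f$ is the spectral density of $X$,
$$\mathbb E\big((\psi*Y)_x-\sqrt w\,W_x\big)^2=w\int(1-g)^2d\rho_W+(1-w)\int g^2f\,d\xi.$$
The first term tends to zero. The second is absent if $w=1$. Otherwise take $J>2/(d-\alpha)$, so that $\int g\le Cq^2r^{\alpha-d}\to0$. Since $0\le g\le1$ and $f$ is integrable, the second term also tends to zero. Put $\hat W_x=\hat Y_x/\sqrt w$. $\square$

## Appendix E: Proof of Theorem 1

The upper bound follows from Lemma 1(a), Lemma 2, and (F4).

For the lower bound, apply Lemma 4 with $w=1$ and $r=\lfloor H^{(1-\epsilon)/(\bar\alpha+\epsilon)}\rfloor$. Then settle at the site of $B_r$ with the largest estimate. This takes $O(H^{1-\epsilon})$ steps. The estimation errors are centered Gaussian, so by (F1) they are w.h.p. all $o(u)$. By (F2), and since $\epsilon$ is arbitrary, every $\lambda<\sqrt{d/\bar\alpha}$ is attainable.

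Now let $1<\alpha<d$. A Salem measure of dimension $\alpha$ exists by (F6), and it has $\theta=d/\alpha$ by Lemmas 1(b) and 2.

For the other extreme, put
$$m=\lceil\alpha\rceil-1,\qquad\beta=\alpha-m\in(0,1],\qquad d'=d-m>\beta.$$
Let $\rho$ be the product of a Salem measure $\rho_0$ of dimension $\beta$ on $\mathbb T^{d'}$ and Lebesgue measure on $\mathbb T^m$. It has dimension $\alpha$, and its kernel vanishes at infinity. Each slice $\mathbb Z^{d'}\times\{y\}$ carries a field with spectral measure $\rho_0$.

Let $r=\lfloor H^{1-2\epsilon}\rfloor$. Lemma 4 surveys the box of radius $r$ in one slice with $r^{1+\epsilon}$ steps, but it uses only $r^{\beta+\epsilon}$ of the measurements. At each of these, let the robot walk through $\lceil r^{1-\beta}\rceil$ slices along the last coordinate axis and come back. The total length remains $O(r^{1+\epsilon})=O(H^{1-\epsilon})$.

The robot now holds the required measurements in all of those slices. It has therefore estimated a fixed set of at least $r^{d'+1-\beta}=r^{d+1-\alpha}$ sites, each with mean squared error $o(1)$. Settling at the best estimate shows, as before, that every $\lambda<\sqrt{d+1-\alpha}$ is attainable. $\square$

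## Appendix F: Proof of Theorem 2

Touring all of $B_r$ with $r=\lfloor H^{(1-\epsilon)/d}\rfloor$ shows, by (F2) and (F3), that every $\lambda<1$ is attainable. The reach is at most $d$, so $\theta^+\le d$. If $\rho$ has dimension $d$, Theorem 1 gives $\theta=1$.

Suppose that $\rho$ does not have dimension $d$. Since (D1) is automatic for $\alpha=d$, (D2) fails. So there are $\eta,\delta\in(0,1)$ and infinitely many $r$ for which a union $G$ of $N\le r^{d-\eta}$ cells has $\rho(G)\ge\delta$. Along these $r$, put
$$\eta'=\tfrac12\min(\eta/2,\ \delta^2/10),\qquad H=\lceil r^{d-\eta'}\rceil.$$

*Survey.* For any $\xi$, there are $O(i^{d-1})$ cells with $1+r\operatorname{dist}(\xi,Q)\in[i,i+1)$. Splitting the sum at $i=N^{1/d}$ gives $\Lambda(G)\le CN^{1-1/d}$. The path of Lemma 3 therefore has length at most $r^{d-\eta/2+o(1)}$.

The variable $(\psi*Y)_x$ has variance at most $1$, and its covariance with $Y_x$ is $\int g\,d\rho\ge\delta-o(1)$. Hence, for all $x\in B_r$, the estimate $\hat Y_x$ rescaled to unit variance has the form
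$$\bar Y_x=\varrho_xY_x+\sqrt{1-\varrho_x^2}\,U_x,\qquad\varrho_x\ge\delta/2,$$
where $U_x$ is standard normal and independent of $Y_x$.

*Tour.* Let $v=\sqrt{2d\log r}$ and $\mathcal C=\{x\in B_r:\bar Y_x\ge\delta v/3\}$. By (F2) and a union bound for $\chi^2_2$ variables, w.h.p.
$$\max_{B_r}Y_x\ge\sqrt{1-\epsilon}\,v,\qquad\max_{B_r}(Y_x^2+U_x^2)\le(1+\epsilon)v^2.$$
At the maximizer of $Y$ we then have $|U_x|\le\sqrt{2\epsilon}\,v$. For small $\epsilon$, this maximizer lies in $\mathcal C$.

On the other hand, $\mathbb E|\mathcal C|\le Cr^{d(1-\delta^2/9)}$, so w.h.p. $|\mathcal C|\le r^{d(1-\delta^2/10)}$. By (F3), touring $\mathcal C$ takes at most $r^{d-\delta^2/10+o(1)}$ steps.

Both phases together take at most $r^{d-2\eta'+o(1)}\le H^{1-c}$ steps. The robot settles w.h.p. at a value of at least $\sqrt{1-\epsilon}\,v-O(1)$. Applying (F4) along these horizons and letting $\epsilon\downarrow0$ gives $\theta^+\ge d/(d-\eta')>1$. $\square$

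## Appendix G: Proof of Theorem 3

By Lemma 1, $W$ has reach at most $\gamma$. The cases $w=0$ and $w=1$ follow from Theorem 1 and Lemma 2, so let $0<w<1$. Let $\lambda_*$ be the maximum in (1).

**Lower Bound.** Fix $a,b>0$ that satisfy both constraints strictly, and let $\epsilon$ be small. Put
$$\ell=\lceil H^{a^2/d}\rceil,\qquad n=\lceil H^{b^2/d}\rceil,\qquad r=n\ell.$$
Since $a^2+b^2<d/\bar\alpha$, Lemma 4 surveys $B_r$ in at most $H^{1-c}$ steps. By (F1), w.h.p. $|\hat W_x-W_x|\le\epsilon u$ on $B_r$.

Let $\mathcal C=\{x\in B_r:\hat W_x\ge(a-2\epsilon)u\}$. Then w.h.p.
$$\{x\in B_r:W_x\ge(a-\epsilon)u\}\ \subset\ \mathcal C\ \subset\ \{x\in B_r:W_x\ge(a-3\epsilon)u\}.\tag{7}$$
The set on the right has expected size at most $CH^{b^2+6a\epsilon}$, so w.h.p. $|\mathcal C|\le H^{b^2+7a\epsilon}$. By (F3), the number of steps needed to tour $\mathcal C$ is at most
$$H^{(a^2+b^2)/d+b^2(1-1/d)+O(\epsilon)}=H^{a^2/d+b^2+O(\epsilon)}\le H^{1-c}.$$

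The box $B_r$ contains $n^d$ disjoint cubes of side $\ell$. By (F2) and Markov's inequality, w.h.p. at least half of them meet the set on the left of (7). That set then has at least $H^{b^2}/2$ sites, and it depends only on $W$. Applying (F2) to $X$ conditionally on $W$ shows that w.h.p. it contains a site with $X_x\ge(b-\epsilon)u$.

The robot therefore settles w.h.p. at a value of at least $(\sqrt w\,a+\sqrt{1-w}\,b-3\epsilon)u$. Hence every $\lambda<\lambda_*$ is attainable.

**Upper Bound.** Fix $\epsilon>0$ and a policy.

*Step 1: Reduction to finite range.* Let $f$ be the spectral density of $X$. There is a smooth even $f_0\ge0$ with $f_0^2\le f$ and $\int f_0^2\ge1-\epsilon^2$. Indeed, $\sqrt f$ may be taken even and is an increasing limit of continuous nonnegative even functions. Each of these is uniformly approximated from below by smooth ones.

Let $\varphi$ be the sequence of Fourier coefficients of $f_0$. We may write $X=\varphi*\Xi+X'$, where the $\Xi_y$ are independent standard normals and $X'$ is an independent stationary GP of variance at most $\epsilon^2$.

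Let $m$ be the least positive integer with $\sum_{|y|>m}\varphi_y^2\le H^{-d-3}$. Since $\varphi$ decays faster than every power, $m=H^{o(1)}$. Put $X^\circ=(\varphi1_{B_m})*\Xi$, which has variance at most $1$.

Run the same policy with $X^\circ+X'$ in place of $X$. Given $(W,\Xi,X')$, the Kullback–Leibler divergence between the two laws of the history is at most
$$\frac H{2\sigma_n^2}\max_{x\in B_H}\big((\varphi*\Xi)_x-X_x^\circ\big)^2.$$
Its expectation is $O(H^{-2})$. By Pinsker's inequality, the joint laws of $(W,\Xi,X',s_1,\dots,s_H)$ differ by $O(1/H)$ in total variation. We may therefore study the modified trajectory. By (F1), w.h.p.
$$Y_x\le\sqrt w\,W_x+\sqrt{1-w}\,X^\circ_x+C\epsilon u\qquad\text{for all }x\in B_H,\tag{8}$$
where $C$ depends only on $d$.

Let $\mathcal P=\bigcup_{t=1}^H(s_t+B_{2m})$. Write $z^+=\max(z,0)$, and let $N(a)$ be the number of $x\in\mathcal P$ with $W_x^+\ge au$. Note that
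$$N(a)\le T:=H(4m+1)^d=H^{1+o(1)}.$$

*Step 2: The information constraint.* A sampler of $W$ can simulate the robot by querying all of $s_t+B_{2m}$ in round $t$, with $\Xi$, $X'$, and the noise included in $\omega$. It makes $T$ queries in $B_T$. Since $u_T/u\to1$, Lemma 2 gives
$$\mathbb EN(a)\le H^{\gamma-a^2+o(1)}\qquad(a\ge0).\tag{9}$$
The case $a=0$ holds because $\gamma\ge1$.

*Step 3: The travel constraint.* We claim that
$$\mathbb EN(a)\le H^{1-a^2/d+o(1)}\qquad(0\le a^2\le d).\tag{10}$$
The case $a=0$ is trivial. Otherwise fix $\eta\in(0,a^2)$ and an integer $n\ge2(d+2)/\eta$, and put $\ell=\lfloor H^{(a^2-\eta)/d}\rfloor$.

The kernel of $W$ vanishes at infinity. So there is a constant $D$ such that the sum of $W$ over any $n$ sites at mutual distances above $D$ has variance at most $na^2/(a^2-\eta/2)$. Such sites all have $W_x\ge au$ with probability at most $H^{-n(a^2-\eta/2)}$.

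At most $CH^d\ell^{dn}$ such $n$-tuples lie in one of the cubes $y+B_{2\ell}$, $y\in B_H$. By a union bound, the probability that one of these tuples has $W_x\geq au$ throughout is at most $CH^{d-n\eta/2}\le CH^{-2}$. Off this event, each of these cubes contains at most $n(2D+1)^d$ sites with $W_x\ge au$.

The robot moves at unit speed, and $2m\le\ell$ for large $H$. Hence $\mathcal P$ is covered by at most $H/\ell+1$ of these cubes, and
$$\mathbb EN(a)\le C(H/\ell+1)+CTH^{-2}.$$
Letting $\eta\downarrow0$ proves (10).

*Step 4: Values of $X^\circ$ cannot be anticipated.* Until the robot first chooses a site within distance $2m$ of $x$, none of its measurements involves the variables $\Xi_y$ with $y\in x+B_m$. Changing these variables therefore does not change whether $x\in\mathcal P$. They determine $X^\circ_x$, so $X^\circ_x$ is independent of the pair $(W_x,1_{x\in\mathcal P})$. Consequently,
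$$\mathbb P\big(\exists x\in\mathcal P:\ W_x^+\ge au,\ (X_x^\circ)^+\ge bu\big)\le H^{-b^2}\,\mathbb EN(a).\tag{11}$$

The right side is $O(H^{-c})$ for each fixed $(a,b)\in[0,\infty)^2\setminus\mathcal K$. If $a^2+b^2>\gamma$, this follows from (9). Otherwise $a^2\le\gamma\le d$ and $a^2/d+b^2>1$, so it follows from (10).

By (F1), w.h.p. $W$ and $X^\circ$ are at most $\sqrt{d+1}\,u$ on $B_H$. Apply (11) to the finitely many points of $(\epsilon\mathbb Z)^2\cap[0,\sqrt{d+1}]^2$ that lie outside $\mathcal K$. Then w.h.p., at every visited site, rounding $(W_x^+/u,\ (X_x^\circ)^+/u)$ down to this grid gives a point of $\mathcal K$. With (8), this shows that $\lambda_*+(C+2)\epsilon$ is a ceiling. Since $\epsilon$ is arbitrary, (1) follows from (F4).

**Evaluation.** The boundaries of the two constraints meet at
$$a_*^2=\frac{d(\gamma-1)}{d-1},\qquad b_*^2=\frac{d-\gamma}{d-1}.$$
The ellipse is the binding constraint for $a\le a_*$, and the disc is binding for $a\ge a_*$.

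Over the ellipse alone, the squared maximum is $1+(d-1)w$, attained at $a^2=d^2w/(1+(d-1)w)$. This point lies in $\mathcal K$ exactly when $w\le w_1$. Over the disc alone, the squared maximum is $\gamma$, attained at $a^2=\gamma w$. This point lies in $\mathcal K$ exactly when $w\ge w_2$. In between, the maximum is at the corner $(a_*,b_*)$. This gives (2). $\square$

## Appendix H: Proofs of Corollaries 1 and 2

**Corollary 1.** Modulo $\mathbb Z^d$, a sphere meets $O(r^{d-1})$ cells of order $r$. Bessel asymptotics give $k_\lambda(x)=O(|x|^{-(d-1)/2})$. The atoms of $\nu$ therefore contribute a countable mixture of Salem measures of dimension $d-1$.

The rest of $\nu$ gives a spectral density on $\mathbb R^d$ that is continuous almost everywhere. It thus agrees almost everywhere with its lower semicontinuous envelope. The periodization of this envelope is a countable sum of nonnegative lower semicontinuous functions, and so is lower semicontinuous. Theorem 3 applies with $\gamma=d/(d-1)$. $\square$

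**Corollary 2.** In each case we showed that every $\lambda<\sqrt\theta$ is attainable and every $\lambda>\sqrt\theta$ is a ceiling. The claim follows from (3) and the continuity of $h_{\sigma_n}$. $\square$
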